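# Constraints on gene trees that hold for every species network under the coalescent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On four taxa, level-1 networks approximate every distribution of unrooted gene trees under the network multi-species coalescent model. We show that on five or more taxa no amount of hybridization does the same. For every species network, a statistic that changes by at most one under a subtree prune and regraft (SPR) move has variance at most a universal constant times the mean SPR distance from the gene tree to any fixed tree. Moreover, the largest possible product of the probabilities of two gene trees with hybridization number $h\ge1$ lies between $4^{-h}$ and $\frac14(\frac34)^{h-1}$. It follows that the frequent gene trees of any network are displayed by a network with few hybrid nodes. We also determine which mixtures of two trees are limits of network distributions, and give a nontrivial inequality on quartet concordance factors that all networks satisfy.

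## 1 Introduction

Gene trees from different loci often disagree, and hybridization and incomplete lineage sorting are two common causes. The *network multi-species coalescent* (NMSC) model [13, 18] combines them, and underlies inference methods such as that of Solís-Lemus and Ané [15]. When a network fits the data poorly, one can always add hybrid edges. It is therefore important to know whether adding them must eventually succeed.

Baños [5] described the quartet concordance factors of level-1 networks by equalities and inequalities in the probability simplex, and used this description to identify cycles. One feature of his description is that the three kinds of 4-cycle fill three triangles, whose closures cover the simplex. On four taxa, then, the model excludes nothing. This leads to the question studied here: *can every distribution of gene trees be approximated by a sufficiently complicated species network, and if not, what do all networks have in common?*

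Later work has found many constraints that distinguish one class of networks from another. These include polynomial equations and inequalities for level-1 networks, on quartets [2] and quintets [8], and equalities that reveal the cut edges of an arbitrary network [3]. Other results show how flexible the model is. The most probable gene tree need not be displayed by the network [19], even for quartets [4]. Roch [14] studied the variance of one gene tree statistic, the internode distance, on species trees. In probability theory, negative correlation inequalities are known for the sites occupied by coalescing random walks [7]. We know of no earlier restriction on gene tree distributions that is valid for all networks.

Our first main result, Theorem 1 of Section 5, limits how much gene trees can vary. Let $G$ be the gene tree, $T_0$ any fixed tree, and $d$ the SPR distance. If $f$ changes by at most one under an SPR move, as a parsimony score does, then
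$$\operatorname{Var}f(G)\le 240\,\mathbb E\,d(G,T_0).$$
The constant depends on neither the network nor the number $n$ of taxa. We also prove that $\operatorname{Var}f(G)\le4(n-3)$, with a Gaussian tail bound on the same scale.

The second, Theorem 2 of Section 6, gives a probabilistic meaning to the hybridization number $h$ of two trees [6], the least number of hybrid nodes needed to display both. The largest possible product of their probabilities is $e^{-\Theta(h)}$, with absolute constants. Thus neither additional hybrid nodes nor incomplete lineage sorting can make two very different gene trees common at once.

Both proofs follow the lineages while keeping their locations independent. The device that preserves independence in Section 4 is adapted from pivotal sampling and dependent rounding [9, 16]. The combinatorial lemma in the Appendix adapts the approximation algorithms for agreement forests of Whidden and Zeh [17].

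Section 2 fixes terminology, and Section 3 replaces networks by a simpler process. Section 4 shows how to observe that process without creating dependence. Sections 5 and 6 prove the main results. Section 7 applies them to mixtures and to quartet concordance factors.

## 2 Phylogenetic networks and gene trees

### 2.1 Trees

Trees are binary and topological, with leaves labeled by a set $X$ of $n$ taxa. They are unrooted unless we say otherwise. For $Y\subseteq X$, the **span** of $Y$ in $T$ is the smallest subtree containing $Y$, and $T|_Y$ is the tree induced on $Y$. We write $T-x$ for $T|_{X\smallsetminus\{x\}}$. A **cherry** is a pair of leaves with a common neighbor.

An **SPR move** prunes a pendant subtree and regrafts it on an edge of the remaining tree. Let $d(T,T')$ be the least number of moves taking $T$ to $T'$.

**Definition 1.** A real function $f$ on trees is **Lipschitz** if $|f(T)-f(T')|\le d(T,T')$ for all $T,T'$.

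Examples are the distance to a fixed set of trees and the parsimony score of a character. We use two facts from Allen and Steel [1].

* For all $T,T'$ on $n\ge3$ taxa, $d(T,T')\le n-3$.
* There is a partition of $X$ into at most $d(T,T')+1$ blocks such that $T|_A=T'|_A$ for each block $A$, and distinct blocks have vertex-disjoint spans in both $T$ and $T'$. Such a partition is an **agreement forest**.

### 2.2 Networks

A **network** is a binary rooted phylogenetic network as in [5]. It is a directed acyclic graph with a root of outdegree 2, leaves labeled by $X$, tree nodes of indegree 1 and outdegree 2, and hybrid nodes of indegree 2 and outdegree 1. Parallel edges are allowed, and the level is unrestricted. In a **metric** network, edges have positive lengths, and the two edges entering a hybrid node have positive hybridization parameters with sum 1.

A network **displays** the rooted trees on $X$ that are induced after deleting one of the two edges entering each hybrid node. It displays an unrooted tree if it displays some rooting of it.

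**Definition 2.** Let $\mathcal T=(T_1,\dots,T_k)$ be trees on $X$, all rooted or all unrooted. The **hybridization number** $h(\mathcal T)$ is the least number of hybrid nodes in a network displaying every $T_j$.

For rooted trees this is the usual notion [6], and for unrooted trees it is the root-uncertain hybridization number of [11]. It is zero exactly when the trees are all equal. Write $\mathcal T-x=(T_1-x,\dots,T_k-x)$. The following is standard.

**Lemma 1.** *For every taxon $x$, $h(\mathcal T)\le h(\mathcal T-x)+k-1$. If $\{x,y\}$ is a cherry of every $T_j$, then $h(\mathcal T)\le h(\mathcal T-x)$.*

*Proof.* Take a network displaying $\mathcal T-x$, with a temporary edge above its root. For each $j$, subdivide an edge at a place where attaching $x$ turns the displayed copy of $T_j-x$ into $T_j$. Join these $k$ new nodes to a new leaf $x$ through $k-1$ hybrid nodes. For the second claim, instead replace the leaf $y$ by the cherry $\{x,y\}$. $\Box$

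### 2.3 The network multi-species coalescent model

Under the NMSC, one lineage starts at each leaf of a metric network and moves upward. Within an edge, each pair of lineages coalesces at rate 1. At a hybrid node, lineages choose parent edges independently, according to the hybridization parameters. An infinite edge above the root completes the process.

The result is a rooted gene tree, whose unrooted form we denote by $G$. The **quartet concordance factor** $CF_{ab|cd}$ is the probability that $G$ induces the quartet $ab|cd$.

**Definition 3.** A distribution on rooted or unrooted trees on $X$ is **attainable** if it is a limit of NMSC gene tree distributions of metric networks on $X$.

The networks in such a sequence may grow without bound. Sampling several genes from a taxon is included, by letting edge lengths tend to zero; in that case $n$ counts genes. Letting all lengths tend to infinity gives the following.

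**Observation 1.** *The distribution of the tree displayed by a network, when one edge is retained independently at each hybrid node, is attainable.*

## 3 Transfer schemes

We now introduce a process in which only one lineage moves at a time.

**Definition 4.** A **scheme** on $X$ consists of a finite set of **sites**, probability distributions $\mu_x$ $(x\in X)$ on the sites with pairwise disjoint supports, and a finite list of **moves** $(s,s',\gamma)$, where $s\ne s'$ are sites and $\gamma\in[0,1]$.

The lineages start independently, with $x$ at a site drawn from $\mu_x$. The moves are executed in order, using independent coins. With probability $\gamma$, the move $(s,s',\gamma)$ transfers the lineage at $s$, if any, to $s'$, where it coalesces with the lineage already present, if any. We require that exactly one lineage remains at the end, almost surely.

A scheme thus produces a rooted gene tree. The sites visited by the ancestors of a taxon depend only on its starting site and the coins. Hence:

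**Observation 2.** *Omitting a taxon $x$ from a scheme gives a scheme on $X\smallsetminus\{x\}$. Its gene tree is the original gene tree with $x$ deleted.*

**Lemma 2.** *Every attainable distribution is a limit of gene tree distributions of schemes.*

*Proof.* It suffices to treat one metric network. We use the Moran model construction of the coalescent in each edge. Give the edge above the root a finite length $L$. For an edge $e$, let $S_e$ be the set of directed paths that begin with $e$ and end at a leaf, ordered arbitrarily. These paths are the sites. Each taxon starts at the path consisting of its pendant edge.

Process each edge after all edges below it. For an edge $e$ of length $\ell$, perform $N$ rounds, each consisting of the moves $(s,s',\ell/N)$ for all $s<s'$ in $S_e$. The transition matrix of a round is $\mathrm{Id}+(\ell/N)Q+O(N^{-2})$, where $Q$ generates the process in which each of these transfers occurs at rate 1. Under $Q$, each pair of lineages in $S_e$ coalesces at rate 1, whatever sites they occupy. As $N\to\infty$, the rounds therefore converge to the coalescent run for time $\ell$.

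Next, pass the lineages upward. If $e$ has one parent edge $e'$, use the move $(s,e's,1)$ for each $s\in S_e$. If it has two, $e'$ and $e''$, use $(s,e's,\gamma_{e'})$ followed by $(s,e''s,1)$. The target sites are empty, so these moves cause no coalescence, and lineages choose their parent edges independently.

After the edge above the root, transfer all lineages to one site. Letting $N\to\infty$ and then $L\to\infty$ proves the claim. $\Box$

The first move $(s,s',\gamma)$ of a scheme is **contested by $a$ and $b$** if $a\neq b$ and
$$p_0=\gamma\mu_a(s)>0,\qquad q_0=\mu_b(s')>0.$$
An uncontested first move changes at most one $\mu_x$ and keeps the supports disjoint. It can thus be absorbed into the starting distributions.

For a contested move, let $I$ indicate that $a$ is transferred to $s'$, and let $J$ indicate that $b$ starts at $s'$. These variables are independent, with means $p_0$ and $q_0$. Let $R_a=[0,1]$ if $p_0<1$ and $R_a=\{1\}$ otherwise. Define $R_b$ likewise from $q_0$, and let $R=R_a\times R_b$.

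For $(p,q)\in R$, write $\bar p=1-p$ and $\bar q=1-q$. With $P_{ij}$ the law of the process given $I=i$ and $J=j$, set
$$P_{p,q}=pq\,P_{11}+p\bar q\,P_{10}+\bar pq\,P_{01}+\bar p\bar q\,P_{00}.$$
Here and below, terms with coefficient zero are omitted, so we never condition on a null event. The original law is $P_{p_0,q_0}$.

**Lemma 3.** *Suppose the first move is contested by $a$ and $b$, and let $(p,q)\in R$.*

1. *If $p=0$ or $q=0$, the gene tree distribution under $P_{p,q}$ is that of a scheme with one fewer move.*
2. *Under $P_{11}$, the pair $\{a,b\}$ is a cherry of the gene tree.*
3. *Under $P_{p,q}$, the distribution of the gene tree with $a$ deleted does not depend on $p$, and is that of a scheme. The same holds for $b$ and $q$.*

*Proof.* Passing to $P_{p,q}$ reweights the position of $a$ after the move and, separately, the position of $b$. Independence is preserved, and null events remain null. After the move, the supports can overlap only at $s'$, and they do not overlap if $p=0$ or $q=0$. This gives (1).

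If $I=J=1$, the first move joins $a$ and $b$, giving (2).

No taxon other than $a$ can start at $s$. So the tree with $a$ deleted depends on neither the starting site of $a$ nor the first coin, and these two determine $I$. Observation 2, with $\mu_b$ reweighted, gives (3) for $a$. The tree with $b$ deleted does not depend on the starting site of $b$. It comes from the scheme that begins after the first move, with the position of $a$ reweighted. $\Box$

## 4 Observing a scheme

Learning only that $a$ and $b$ did not coalesce makes their positions dependent. We show that a little additional information restores independence.

Identify a lineage with its set of descendant taxa. Its **track** is the sequence of sites it has occupied since it was formed.

**Lemma 4.** *For a scheme with $m$ moves there is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$, using auxiliary coins and with $\mathcal F_0$ trivial, such that:*

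1. *the coalescences in the first $i$ moves are $\mathcal F_i$-measurable;*
2. *given $\mathcal F_i$, the tracks of the current lineages are independent, and the distributions of their current sites have disjoint supports;*
3. *the coins of later moves are independent of $\mathcal F_i$ together with all tracks up to move $i$.*

*In particular, given $\mathcal F_i$, the remaining process is a scheme whose taxa are the current lineages.*

*Proof.* Suppose $\mathcal F_{i-1}$ has been constructed. If move $i$ is uncontested in the remaining scheme, reveal nothing. Otherwise let it be contested by lineages $a,b$, with indicators $I,J$ of means $p,q$. Reveal one of three signals:

* if $(I,J)=(1,1)$, the signal $*$;
* if $(I,J)=(1,0)$, the signal $a$;
* if $(I,J)=(0,1)$, the signal $b$;
* if $(I,J)=(0,0)$, the signal $a$ with probability $\theta=p\bar q/(p\bar q+\bar pq)$, and otherwise the signal $b$.

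If $p=q=1$ the signal is always $*$. In the other cases, the probabilities of the signals $*,a,b$ given the tracks are
$$IJ,\qquad \big(I+\theta(1-I)\big)(1-J),\qquad (1-I)\big(J+(1-\theta)(1-J)\big).$$
Each is a function of the track of $a$ times a function of the track of $b$. Conditioning on the signal therefore preserves independence.

After $*$, the new lineage is known to be at $s'$. After $a$, lineage $b$ is known not to be at $s'$, and symmetrically after $b$. So the supports remain disjoint. Properties (1) and (3) hold by construction. $\Box$

At a contested move, $z=pq$ is the conditional probability of a coalescence. If $z<1$, put $\rho=(p\bar q+\bar pq)/(1-z)$. By Bayes' rule, the signals $*,a,b$ have probabilities and conditional laws
$$z:\ P_{11},\qquad p\bar q/\rho:\ P_{\rho,0},\qquad \bar pq/\rho:\ P_{0,\rho}.\tag{1}$$

Now fix a Lipschitz function $f$, and let
$$Z_i=\mathbb E[f(G)\mid\mathcal F_i],\qquad V_i=\operatorname{Var}(Z_i\mid\mathcal F_{i-1}).$$
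Then $Z_m=f(G)$ and $\operatorname{Var}f(G)=\sum_i\mathbb EV_i$.

Call a move **relevant** if it is contested, has $z<1$, and starts with at least four lineages. At every other move $Z_i=Z_{i-1}$, since either nothing is revealed or the unrooted gene tree is already determined.

At a relevant move, consider the event that $\{a,b\}$ is not a cherry of the unrooted tree eventually formed on the current lineages. Let $\varepsilon$ be its probability under $P_{p,q}$, and let $\varepsilon_{10},\varepsilon_{01},\varepsilon_{00}$ be its probabilities under $P_{10},P_{01},P_{00}$. Under $P_{11}$ its probability is $\varepsilon_{11}=0$.

**Lemma 5.** *At a relevant move, $|Z_i-Z_{i-1}|\le2$ and*
$$V_i\le4z,\tag{2}$$
$$V_i\le5z\bar q\,\varepsilon_{10}^2+5z\bar p\,\varepsilon_{01}^2+\frac{3z\varepsilon^2}{1-z}.\tag{3}$$

*Proof.* Let $g_{jk}$ be the mean of $f(G)$ under $P_{jk}$. Put $g=Z_{i-1}$ and $\delta=|g_{10}-g_{01}|$.

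Suppose $jk$ and $j'k'$ differ in one coordinate. By Lemma 3(3), the corresponding gene trees can be coupled so that they agree after deleting the subtree formed by $a$, or after deleting the one formed by $b$. They are then at most one SPR move apart, and they are equal if $\{a,b\}$ is a cherry in both. Thus
$$|g_{jk}-g_{j'k'}|\le\min\{1,\ \varepsilon_{jk}+\varepsilon_{j'k'}\}.\tag{4}$$
In particular $|Z_i-Z_{i-1}|\le2$.

Computing the variance of the three outcomes in (1) gives
$$V_i=\frac z{1-z}\Big[(g_{11}-g)^2+\bar p\bar q\,\delta^2\Big],\tag{5}$$
where
$$g_{11}-g=p\bar q(g_{11}-g_{10})+\bar pq(g_{11}-g_{01})+\bar p\bar q(g_{11}-g_{00}).\tag{6}$$

Both $g_{00}$ and $g_{11}$ lie within 1 of each of $g_{10}$ and $g_{01}$, so $|g_{11}-g_{00}|\le2-\delta$. By (6) and Jensen's inequality, the bracket in (5) is at most
$$p\bar q+\bar pq+\bar p\bar q\big((2-\delta)^2+\delta^2\big)\le4(1-z).$$
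This proves (2).

For (3), put $W=\bar q\varepsilon_{10}^2+\bar p\varepsilon_{01}^2$. By (4), $\delta\le\varepsilon_{10}+\varepsilon_{01}$. Averaging (4) over the two routes from $11$ to $00$ gives $|g_{11}-g_{00}|\le\varepsilon_{10}+\varepsilon_{01}+\varepsilon_{00}$. Since $\bar p\bar q\varepsilon_{00}\le\varepsilon$, equation (6) yields
$$|g_{11}-g|\le\bar q\varepsilon_{10}+\bar p\varepsilon_{01}+\varepsilon.$$
As $\bar p,\bar q\le1-z$, the Cauchy–Schwarz inequality gives
$$(g_{11}-g)^2\le3(1-z)\Big(W+\frac{\varepsilon^2}{1-z}\Big),\qquad \bar p\bar q\,\delta^2\le(\bar p+\bar q)W\le2(1-z)W.$$
Substituting in (5) proves (3). $\Box$

## 5 Variation among gene trees

Inequality (2) charges a bounded amount of variance to each coalescence. To obtain a bound independent of $n$, we use a reference tree to predict most coalescences, and charge only for wrong predictions. The prediction rule is purely combinatorial, and is constructed in the Appendix.

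**Lemma 6.** *Let $T_0$ be a tree on $n\ge4$ taxa. There is a rule for marking pairs of current lineages, depending only on $T_0$ and the sequence of coalescences so far, such that:*

1. *a marked pair stays marked as long as both its lineages exist, and the marked pairs present at any time are disjoint;*
2. *for every sequence of coalescences forming a tree $G$, at most $8\,d(G,T_0)$ of the first $n-3$ coalescences join unmarked pairs.*

A marked pair is **broken** if one of its members coalesces with a third lineage while at least four lineages are present. Equivalently, the pair fails to be a cherry of the unrooted tree formed on the current lineages.

**Lemma 7.** *Fix disjoint sets $a,b\subset X$. Let $E$ be the event that $\{a,b\}$ becomes a marked pair of lineages and is later broken. Let $\mathcal I$ be the set of relevant moves contested by this pair, in either order, while it is marked. Then*
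$$\mathbb E\sum_{i\in\mathcal I}V_i\le13\,P(E).$$

*Proof.* Let $\mathcal F^a_i$ be generated by $\mathcal F_i$ and the track of $a$ through move $i$. The track is taken to be empty before $a$ is formed and unchanged after $a$ has coalesced. Define $\mathcal F_i^b$ similarly. Consider the martingales
$$H_i=P(E\mid\mathcal F_i),\qquad H^a_i=P(E\mid\mathcal F_i^a),\qquad H^b_i=P(E\mid\mathcal F_i^b).$$
For each of them, the expected sum of squared increments is at most $P(E)$.

The event $i\in\mathcal I$ belongs to $\mathcal F_{i-1}$. Condition on $\mathcal F_{i-1}$ and suppose this event occurs. Suppose also that $a$ is the lineage that may be transferred; the other case is symmetric.

The increment of $H$ has mean zero and equals $-\varepsilon$ on the signal $*$, which has probability $z$. Its mean square is thus at least $z\varepsilon^2/(1-z)$.

By Lemma 4, $J$ is independent of the track of $a$. On the event $I=1$, therefore, $H^a_i$ equals $0$ with probability $q$ and $\varepsilon_{10}$ with probability $\bar q$, whatever the earlier track of $a$ and hence whatever $H^a_{i-1}$. The increment of $H^a$ thus has mean square at least $p\cdot q\bar q\,\varepsilon_{10}^2=z\bar q\,\varepsilon_{10}^2$. The same argument on $J=1$ shows that the increment of $H^b$ has mean square at least $z\bar p\,\varepsilon_{01}^2$.

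Summing (3) over $i\in\mathcal I$ gives the bound $(5+5+3)P(E)$. $\Box$

We can now prove the first main result.

**Theorem 1.** *Let $G$ have an attainable distribution on $n\ge4$ taxa, and let $f$ be Lipschitz. For every tree $T_0$,*
$$\operatorname{Var}f(G)\le\min\big\{240\,\mathbb E\,d(G,T_0),\ 4(n-3)\big\}.$$
*Moreover, for all $t\ge0$,*
$$P\big(|f(G)-\mathbb Ef(G)|\ge t\big)\le2\exp\Big(-\frac{t^2}{20(n-3)}\Big).$$

*Proof.* By Lemma 2, it suffices to prove the variance bounds for schemes. Since $z$ is the conditional probability of a coalescence, its sum over relevant moves has expectation at most $n-3$. So (2) gives $\operatorname{Var}f(G)\le4(n-3)$.

Let $U$ be the number of the first $n-3$ coalescences that join unmarked pairs. By (2), moves contested by unmarked pairs contribute at most $4\,\mathbb EU$ to the variance. Marked pairs are disjoint, so they can be broken only by coalescences counted in $U$, each of which breaks at most two. Summing Lemma 7 over unordered pairs shows that the remaining moves contribute at most $26\,\mathbb EU$. By Lemma 6,
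$$\operatorname{Var}f(G)\le30\,\mathbb EU\le240\,\mathbb E\,d(G,T_0).$$

For the tail bound, let $|\lambda|\le1/5$. At a relevant move, write $\Delta=Z_i-Z_{i-1}$, and let $\chi$ indicate a coalescence. We have
$$e^{\lambda\Delta}\le1+\lambda\Delta+\tfrac34\lambda^2\Delta^2,\qquad e^{\lambda\Delta}\ge e^{-2/5}>\tfrac23,\qquad 1-e^{-5\lambda^2}\ge\tfrac92\lambda^2.$$
Together with (2), these give
$$\mathbb E\big[e^{\lambda\Delta-5\lambda^2\chi}\mid\mathcal F_{i-1}\big]\le1+3\lambda^2z-z\cdot\tfrac23\cdot\tfrac92\lambda^2=1.$$
At most $n-3$ coalescences occur at relevant moves. Iterating, we obtain
$$\mathbb E\,e^{\lambda(f(G)-\mathbb Ef(G))}\le e^{5\lambda^2(n-3)}.$$
This inequality passes to attainable distributions by Lemma 2. For $t\le n-3$, apply Markov's inequality with $\lambda=\pm t/(10(n-3))$. For larger $t$ the probability is zero, since no two trees are more than $n-3$ moves apart. $\Box$

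In particular, the SPR distance from the gene tree to any fixed tree has variance at most a constant times its mean. Also, if two sets of trees $\mathcal A,\mathcal B$ are at distance $D$, taking $f=d(\cdot,\mathcal A)$ gives
$$P(\mathcal A)P(\mathcal B)\,D^2\le240\,\mathbb E\,d(G,T_0).$$
So the gap between two substantial clusters of gene trees is at most of the order of the square root of the overall discordance.

**Example 1.** The variance bounds have the correct order. Take $T_0$ with $m$ quartets whose spans are disjoint, where $m$ may be proportional to $n$. Independently with probability $\gamma$, alter each quartet by moving one of its leaves within its span. By Observation 1, this distribution is attainable.

An agreement forest must cut $T_0$ within the span of each altered quartet. Hence $d(G,T_0)$ is binomial with parameters $m$ and $\gamma$, and its variance is $1-\gamma$ times its mean.

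## 6 Frequent gene trees

In this section the trees may be all rooted or all unrooted, and the proofs are the same in both cases. Fix weights $w_1,\dots,w_k\ge1$, and for $\mathcal T=(T_1,\dots,T_k)$ define
$$M(\mathcal T)=\sup\ \prod_{j=1}^kP(T_j)^{w_j},$$
where the supremum is over schemes. By Lemma 2, this bounds the same product for all attainable distributions. By Observation 2,
$$M(\mathcal T)\le M(\mathcal T-x)\qquad\text{for every }x.\tag{7}$$

We will improve (7) by a constant factor, for some $x$, when the trees have no common cherry. Put $c=3/4$ if $k=2$ and $w_1=w_2=1$, and put $c=4/5$ otherwise. A **line** of $R$ is a subset of the form $R_a\times\{q\}$ or $\{p\}\times R_b$.

**Lemma 8.** *Let $u_1,\dots,u_k$ be nonnegative functions on $R$, affine in each variable, with $u_1(1,1)=0$. Suppose that $\Phi=\prod_ju_j^{w_j}$ has a positive maximum on $R$, attained at $(p,q)$ with $p,q>0$. Then some line $L$ satisfies*
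$$\Phi(p,q)\le c\prod_j\big(\max_Lu_j\big)^{w_j}.$$

*Proof.* Rescale so that every $u_j(p,q)=1$. Let $K$ be the largest value of $\prod_j(\max_Lu_j)^{w_j}$ over lines $L$. We must show $K\ge1/c$. Put
$$\alpha_j=u_j(1,q)-1,\qquad\beta_j=u_j(p,1)-1,\qquad\delta_j=u_j(1,1)-1.$$
Then $\delta_1=-1$, so $(p,q)\ne(1,1)$. Superscripts $+$ and $-$ denote positive and negative parts. Since $w_j\ge1$, we have $\prod(1+x_j)^{w_j}\ge1+\sum w_jx_j$ whenever the $x_j$ are all nonnegative or all in $[-1,0]$.

Suppose $p=1$. Then $0<q<1$ and $\beta_1=-1$. The derivative of $\log\Phi$ in $q$ vanishes, so $\sum w_j\beta_j=0$. The line $\{1\}\times R_b$ gives $K\ge1+\sum w_j\beta_j^+\ge2$. The case $q=1$ is symmetric.

Now suppose $0<p,q<1$, so that $R=[0,1]^2$. We have
$$u_j(p+x\bar p,\ q+y\bar q)=1+\alpha_jx+\beta_jy+(\delta_j-\alpha_j-\beta_j)xy.$$
The first derivatives of $\log\Phi$ vanish at $x=y=0$, and its second derivative along $y=-x$ is nonpositive. Therefore
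$$\sum w_j\alpha_j=\sum w_j\beta_j=0,\qquad\sum w_j\delta_j\ge-\tfrac12\sum w_j(\alpha_j-\beta_j)^2.\tag{8}$$
Let $A=\sum w_j\alpha_j^+=\sum w_j\alpha_j^-$, and define $B$ likewise from the $\beta_j$. The two lines through $(p,q)$ give $K\ge1+A$ and $K\ge1+B$.

Assume $K<5/4$, so that $A,B<1/4$. The positive parts of the numbers $\alpha_j-\beta_j$ have weighted sum at most $A+B$, and so do the negative parts. Hence $\sum w_j(\alpha_j-\beta_j)^2\le2(A+B)^2<1/2$. Since $\delta_1=-1$, (8) implies $\sum w_j\delta_j^+>3/4$. On the line $L=\{1\}\times[0,1]$,
$$\max_Lu_j\ge1+\max\{\alpha_j,\delta_j\}\ge(1+\delta_j^+)(1-\alpha_j^-).$$
Thus $K\ge\frac74\cdot\frac34>\frac54$, a contradiction.

Finally, let $k=2$ and $w_1=w_2=1$, and assume $K<4/3$. Then $|\alpha_1|,|\beta_1|<1/3$. Put $\sigma=\max\{\alpha_1,\beta_1\}+1/3$, so that $0<\sigma<2/3$ and $|\alpha_1-\beta_1|\le\sigma$. By (8), $u_2(1,1)\ge2-\sigma^2$. One of the two lines through $(1,1)$ then gives
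$$K\ge(\tfrac23+\sigma)(2-\sigma^2)>\tfrac43,$$
again a contradiction. $\Box$

**Proposition 1.** *If the trees of $\mathcal T$ have at least three taxa and no cherry common to all of them, then*
$$M(\mathcal T)\le c\,\max_{x\in X}M(\mathcal T-x).$$

*Proof.* Let $M'$ denote the maximum on the right. Suppose some scheme has $\prod_jP(T_j)^{w_j}>cM'$, and choose one with the fewest moves. It has at least one move. By minimality, its first move is contested, say by $a$ and $b$. Some tree, say $T_1$, does not have $\{a,b\}$ as a cherry.

Let $u_j(p,q)=P_{p,q}(T_j)$. By Lemma 3(2), $u_1(1,1)=0$. The maximum of $\Phi=\prod_ju_j^{w_j}$ on $R$ exceeds $cM'$, since $\Phi(p_0,q_0)$ does. By Lemma 3(1) and minimality, it is attained at a point with $p,q>0$.

On a line $R_a\times\{q'\}$, Lemma 3(3) provides a single scheme distribution $P'$ on $X\smallsetminus\{a\}$ such that $u_j\le P'(T_j-a)$ throughout the line, for every $j$. The same holds with $b$ for lines in the other direction. So every line $L$ satisfies $\prod_j(\max_Lu_j)^{w_j}\le M'$, contradicting Lemma 8. $\Box$

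This yields the second main result.

**Theorem 2.** *Let $T_1\neq T_2$ have hybridization number $h$. Then, with the maximum taken over attainable distributions,*
$$4^{-h}\le\max_P\,P(T_1)P(T_2)\le\frac14\Big(\frac34\Big)^{h-1}.$$
*For $k\ge2$ trees with hybridization number $h$,*
$$2^{-kh}\le\max_P\,\prod_{j=1}^kP(T_j)\le\Big(\frac45\Big)^{h/(k-1)}.$$

*Proof.* For the lower bounds, apply Observation 1 to a network with $h$ hybrid nodes displaying the trees, with all hybridization parameters $1/2$. Each tree then has probability at least $2^{-h}$.

For the upper bounds, take all $w_j=1$ and bound $M(\mathcal T)$ by induction on $n$. Consider first two trees. If $h=1$, the claim follows from $P(T_1)+P(T_2)\le1$, so let $h\ge2$.

If there is a common cherry $\{x,y\}$, then $h(\mathcal T-x)\ge h$ by Lemma 1, and we apply (7) and induction. Otherwise, Lemma 1 gives $h(\mathcal T-x)\ge h-1\ge1$ for all $x$. Proposition 1 and induction then give $M(\mathcal T)\le\frac34\cdot\frac14(\frac34)^{h-2}$.

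For $k$ trees, the claim is trivial when $h=0$, and a common cherry is handled as before. If there is none, then $h(\mathcal T-x)\ge h-(k-1)$ for all $x$, and Proposition 1 supplies the required factor $4/5$. $\Box$

**Corollary 1.** *For every metric network on any number of taxa and every $0<\epsilon<1$, the gene trees of probability at least $\epsilon$ are all displayed by one network with at most $4.5\,\epsilon^{-2}\ln(1/\epsilon)$ hybrid nodes.*

*Proof.* There are $k\le1/\epsilon$ such trees, and we may assume $k\ge2$. Theorem 2 gives $\epsilon^k\le(4/5)^{h/(k-1)}$. Hence $h\le k(k-1)\ln(1/\epsilon)/\ln(5/4)$. $\Box$

## 7 Further results on mixtures and concordance factors

Among distributions supported on two trees, the attainable ones can be described exactly.

**Proposition 2.** *Let $T_1\ne T_2$ be both rooted or both unrooted, and let $0<\theta<1$. The distribution with $P(T_1)=\theta$ and $P(T_2)=1-\theta$ is attainable if and only if $h(T_1,T_2)=1$.*

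*Proof.* Sufficiency follows from Observation 1. Suppose $h\ge2$, and choose weights $w_1,w_2\ge1$ in the ratio $\theta:(1-\theta)$. The maximum of $u^{w_1}v^{w_2}$ over $u,v\ge0$ with $u+v\le1$ is $M_0=\theta^{w_1}(1-\theta)^{w_2}$.

Repeatedly delete one leaf of a common cherry until no common cherry remains. By Lemma 1 and (7), this decreases neither $h$ nor $M$. After one further deletion the two trees are still distinct, by Lemma 1, so their value of $M$ is at most $M_0$. Proposition 1 now gives $M(T_1,T_2)\le\frac45M_0$, which excludes the given distribution. $\Box$

The failure of a distribution to be attainable can already be visible in its quartets.

**Proposition 3.** *For every metric network and any five distinct taxa $a,b,c,d,e$,*
$$CF_{ab|cd}\;CF_{ac|bd}\le\frac3{16}+CF_{ae|bc}+CF_{be|ad}+CF_{ce|ad}+CF_{de|bc}.\tag{9}$$
*Every distribution of unrooted trees on $n$ taxa is attainable if and only if $n\le4$.*

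*Proof.* By Lemma 2 and Observation 2, it suffices to prove (9) for a scheme on the five taxa. Let $T_1$ have cherries $\{a,b\},\{c,d\}$, and let $T_2$ have cherries $\{a,c\},\{b,d\}$. They have no common cherry, and they remain distinct after any one taxon is deleted. By Proposition 1, $P(T_1)P(T_2)\le\frac34\cdot\frac14$.

Let $\sigma$ be the sum of the four concordance factors on the right of (9). A tree in which $e$ belongs to a cherry induces one of those four quartets, so such trees have total probability at most $\sigma$. Every tree inducing $ab|cd$, other than $T_1$, is of this kind. So is every tree inducing $ac|bd$, other than $T_2$. Therefore
$$CF_{ab|cd}=P(T_1)+\sigma_1,\qquad CF_{ac|bd}=P(T_2)+\sigma_2,\qquad\sigma_1+\sigma_2\le\sigma.$$
Their product is $P(T_1)P(T_2)+\sigma_1CF_{ac|bd}+\sigma_2P(T_1)\le\frac3{16}+\sigma$, proving (9).

The equal mixture of $T_1$ and $T_2$ has $\sigma=0$ and left side $1/4$, so it violates (9). The same is true of any extension of it to more taxa.

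For $n=4$, it is shown in [5, Section 5] that a 4-cycle has concordance factors
$$(1-\gamma)\big(1-\tfrac23x_1,\ \tfrac13x_1,\ \tfrac13x_1\big)+\gamma\big(\tfrac13x_2,\ \tfrac13x_2,\ 1-\tfrac23x_2\big),$$
with $x_1,x_2,\gamma\in(0,1)$ arbitrary. These points are dense in the triangle with vertices $(1,0,0)$, $(0,0,1)$ and $(\frac13,\frac13,\frac13)$. Permuting the taxa gives triangles covering the simplex. For $n\le3$ there is only one tree. $\Box$

The next two examples mark the limits of the main theorems.

**Example 2.** The lower bound $4^{-h}$ in Theorem 2 is not always the maximum. Consider the rooted trees
$$T_1=((c,d),(e,(a,b))),\qquad T_2=((((a,c),b),d),e).$$
They agree after deleting $a$ and $b$, so $h\le2$. If $h$ were 1, they would agree after deleting a common pendant subtree. This subtree would be a single leaf, as there is no common cherry, and no single deletion makes the trees agree. Thus $h=2$.

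In the tree $((c,d),e)$, place nodes $v_1,v_2,v_3$ in upward order on the edge above $c$, and $v_4$ on the edge above $e$. Add a tree node $u$ below a hybrid node with parents $v_2,v_4$ and parameters $\frac14,\frac34$. Attach $a$ below a hybrid node with parents $v_1,u$, and $b$ below one with parents $v_3,u$, with all four parameters $\frac12$. Observation 1 gives $P(T_1)=\frac3{16}$ and $P(T_2)=\frac38$. The product is $\frac9{128}>4^{-2}$.

**Example 3.** Independent inheritance is essential in Theorem 1. Under common inheritance, all lineages at a hybrid node choose the same parent edge (see [10]). Place half the taxa below a 2-cycle with parameters $\frac12,\frac12$. Let the length of one hybrid edge tend to infinity, and let all other lengths tend to zero. Let $f$ be the parsimony score of the character separating the two halves.

If the long edge is chosen, $f=1$. Otherwise the gene tree is that of a single population, and its rooted form has $n/3$ cherries on average [12]. By exchangeability, at least $n/6$ of them on average contain one taxon from each half, and $f$ is at least their number. Thus $\operatorname{Var}f\ge\frac14(n/6-1)^2$ for even $n\ge6$.

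We have not optimized the constants in Theorems 1 and 2. A complete description of the attainable distributions remains open, even on five taxa.

## 8 Appendix

*Proof of Lemma 6.* Each lineage is either **inactive** or has a **representative**, which is one of its taxa. The representatives are partitioned into **groups**. Initially each taxon represents itself, and there is a single group $X$.

Whenever a group has at most three members, we dissolve it and make its lineages inactive. We then mark each pair of lineages whose representatives form a cherry of $T_0|_C$ for some remaining group $C$. At a coalescence, we update as follows.

* *Type 1: at least one lineage is inactive.* The new lineage inherits the representative of the other, if it has one, and is otherwise inactive.
* *Type 2: the representatives $x,y$ form a cherry of $T_0|_C$ for a group $C$.* Discard $y$, and let $x$ represent the new lineage.
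* *Type 3: there are representatives $x,y$, but type 2 does not apply.* Discard both, and make the new lineage inactive. If $x,y$ were in the same group $C$, at least two pendant subtrees attach to the path from $x$ to $y$ in $T_0|_C$. Choose two by a fixed rule, with leaf sets $B_1,B_2$. Split $C\smallsetminus\{x,y\}$ into the groups $B_1$, $B_2$ and, if nonempty, the remainder.

Distinct groups always have disjoint spans in $T_0$.

To prove (1), consider a marked pair that is not involved in a given coalescence. If its lineages are active, their representatives form a cherry in a group. That cherry lies within one pendant subtree of any path used to split the group. So the representatives continue to form a cherry in a group, unless both lineages become inactive. Inactive lineages receive no new marks, and the cherries of a tree with at least four leaves are disjoint. Since marks are never removed from existing pairs, (1) follows.

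For (2), write $d=d(G,T_0)$, and consider only the first $n-3$ coalescences. We first show that at most $d$ of them have type 3.

Fix an agreement forest for $G$ and $T_0$ with at most $d+1$ blocks. For nonempty $C\subseteq X$, let $\nu(C)$ be one less than the number of blocks meeting $C$. Let $\Psi$ be the sum of $\nu(C)$ over all groups. Initially $\Psi\le d$, and always $\Psi\ge0$.

Suppose an edge of $T_0|_C$ separates $C$ into $C_1$ and $C_2$. At most one block meets both parts, since blocks have disjoint spans in $T_0$. Hence
$$\nu(C_1)+\nu(C_2)\le\nu(C),$$
with strict inequality if no block meets both. Call the cut *strict* in that case.

Every update consists of such cuts, followed by discarding some parts. Thus $\Psi$ never increases. The cuts in a type 3 update can be made in any order, so $\Psi$ decreases if any one of them is strict when made first.

Consider a type 3 coalescence, with $x$ in the group $C$ and $y$ in the group $C'$. Suppose that neither cutting off $x$ nor cutting off $y$ is strict. Then $x$ shares its block with some $x'\in C\smallsetminus\{x\}$, and $y$ shares its block with some $y'\in C'\smallsetminus\{y\}$.

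All representatives other than $x,y$ lie outside the two coalescing lineages. So the paths from $x$ to $x'$ and from $y$ to $y'$ in $G$ both contain the node created by this coalescence. It follows that $x$ and $y$ lie in the same block $A$. Also, $G$ induces $xy|vv'$ for any two other representatives $v,v'$. If $v,v'\in A$, then $T_0$ induces this quartet as well.

If $C\ne C'$, this applies to $x',y'$. The paths from $x$ to $x'$ and from $y$ to $y'$ then meet in $T_0$, contradicting the disjointness of the spans of $C$ and $C'$. Hence $C=C'$.

The block $A$ cannot meet both $B_1$ and $B_2$, since $T_0$ does not induce $xy|vv'$ for $v\in B_1$ and $v'\in B_2$. Say $A\cap B_1=\emptyset$. The span of any block meeting both $B_1$ and $C\smallsetminus B_1$ contains the node where $B_1$ attaches to the path from $x$ to $y$. This node is in the span of $A$, so there is no such block. Cutting off $B_1$ is therefore strict.

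Thus each type 3 coalescence decreases $\Psi$, and there are at most $d$ of them.

Each type 3 coalescence adds at most two groups, so at most $2d+1$ groups are ever dissolved. The number of inactive lineages starts at zero. It rises by at most three at each dissolution, rises by one at each type 3 coalescence, and falls by one at each type 1 coalescence. When three lineages remain, all three are inactive. The number of type 1 coalescences is thus at most
$$3(2d+1)+d-3=7d.$$
Every type 2 coalescence joins a marked pair, so at most $8d$ coalescences join unmarked pairs. $\Box$
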